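# Pearl's Instrumentality Test Is Almost Always Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's inequality is a necessary test for instruments. Bonet showed that it is not sufficient, and he measured the restrictiveness of the instrumental model by counting extreme points. In this paper, we study both matters by volume. Draw the conditional distributions of treatment and outcome uniformly at random, one value of the instrument at a time. With probability tending to one, the model fails at exactly the same step as Pearl's inequality. This holds whenever the number $n$ of treatments or the number $m$ of outcomes grows, at any relative rate. The critical step is exponentially large in $n$, and for finely graded outcomes it is the first $l$ with $1+1/2+\cdots+1/l>n$. For fixed $m$ we find a second transition, near the square of the first, beyond which almost all distributions that pass Pearl's test are incompatible.

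## 1 Introduction

Suppose that a treatment $X$ and an outcome $Y$ obey the equations $X=g(Z,U)$ and $Y=h(X,U)$, where $U$ is unobserved. The variable $Z$ is an instrument if it is independent of $U$. Pearl [9] found an inequality that the observed distribution must satisfy when $X$ is discrete. A researcher who applies it faces two questions. How much does the model rule out? How much of that does the inequality detect?

Bonet [2] took up both. He showed that the test is incomplete once $Z$ has three values, and he asked for economical tests, since the exact one involves exponentially many extreme points. He also computed the fraction of *deterministic* distributions allowed by the model. If $X$, $Y$, $Z$ have $n$, $m$, $l$ values, this fraction tends to zero with growing $m$ whenever $l>n$.

Later work has concentrated on exact descriptions. Kédagni and Mourifié [8] completed the test for binary $X$ and $Y$. Song, Guo, Chan and Richardson [12] characterized the general finite model by a linear system in $m^n$ unknowns. Gunsilius [5] proved non-testability for continuous $X$. These results do not say how large the model is, or how large the gap left by Pearl's test is.

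We answer both questions in terms of volume. This is a standard measure of what a theory excludes [11], and it has been used to compare models in Bell experiments [4]. The main result is that **all other instrumental inequalities together reject a vanishing fraction of the distributions beyond what Pearl's rejects**, however $l$, $m$ and $n$ grow. We prove it in a stronger hitting-time form, a type of statement borrowed from random graphs [1].

The resulting picture is quite different from the one given by extreme points. With five treatments and a finely graded outcome, for example, almost every distribution is compatible when $l\le82$, and almost none when $l\ge83$.

Section 2 sets up the model and Section 3 collects four deterministic tools. Section 4 states the main theorem and locates the transition. Sections 5 and 6 prove the theorem for many treatments and for many outcomes. Section 7 looks past the transition, where stronger tests begin to matter.

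## 2 Canonical Model

Let $m,n\ge2$ and $N=mn$. A *cell* is a pair $c=(x,y)$. The *arm* $z$ is the distribution $P_z(x,y)=P(x,y|z)$ on cells, and a *table* is a list of $l$ arms. As in [2], $\mathsf F$ is the set of all tables and $\mathsf B$ is the set of those compatible with the model. A table belongs to $\mathsf B$ if there are random functions $g:\mathcal Z\to\mathcal X$ and $h:\mathcal X\to\mathcal Y$, possibly dependent, such that $(g(z),h(g(z)))$ has distribution $P_z$ for every $z$. Thus $\mathsf B$ is convex.

Put
$$M(c)=\max_{z\le l}P_z(c),\qquad \sigma_x=\sum_yM(x,y).$$
Pearl's inequality says that
$$\sigma_x\le1\quad\text{for all }x.\tag{1}$$
Let $\mathsf P\supseteq\mathsf B$ be the set of tables that satisfy it. We study
$$v_B(l)=\frac{\operatorname{vol}\mathsf B}{\operatorname{vol}\mathsf F},\qquad v_P(l)=\frac{\operatorname{vol}\mathsf P}{\operatorname{vol}\mathsf F}.$$

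### 2.1 Random Tables

Let $P_1,P_2,\dots$ be independent and uniform on the simplex. Let $L_B$ be the largest $l$ for which the first $l$ arms are compatible, and $L_P$ the largest for which they satisfy (1). Both properties survive the deletion of arms, so
$$L_B\le L_P,\qquad v_B(l)=\Pr(L_B\ge l),\qquad v_P(l)=\Pr(L_P\ge l).$$
We write "whp" for "with probability tending to one".

We use the following standard facts.

* $P_z(c)=E_z(c)/T_z$, where the $E_z(c)$ are independent standard exponentials and $T_z=\sum_cE_z(c)$ is independent of $P_z$.
* $(1-P_z(c))^{N-1}$ is uniform on $[0,1]$.
* The entries of an arm are negatively associated, and hence so are the maxima $M(c)$ [7].

The mass of $j<N$ given cells is distributed as the $j$th smallest of $N-1$ uniform variables. Two union bounds therefore give
$$\Pr(\text{some set of }j\text{ cells has }P_z\text{-mass}<t)\le\binom Nj^2t^j.\tag{2}$$

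Finally, let $H_l=1+1/2+\cdots+1/l$, and define
$$q=1-\frac1m,\qquad\lambda=q^{-(N-1)}.$$
A given entry exceeds $1/m$ with probability $1/\lambda$. For every $m$ we have $e^{n-1}\le\lambda\le4^n$.

## 3 Geometric Properties

We say that $h$ *meets* a set $A$ of cells if $(x,h(x))\in A$ for some $x$. The first lemma restates Theorem 1 of [12].

**Lemma 1** *A table is compatible if and only if there is a distribution $\mu$ for $h$ such that $P_z(A)\le\mu(h\text{ meets }A)$ for all $z$ and $A$.*

*Proof:* By Hall's theorem with weights, the condition for $z$ says that one can select a cell on the graph of $h$ with distribution $P_z$. Given $h$, make these selections independently for all $z$. They define $g$. ■

For $l\ge n$ let $b=l-n+1$. This is the largest size of a set $g^{-1}(x)$ when $g$ uses every treatment. For $p\in\mathbb R^l_+$ define
$$\tau(p)=\max\Big\{\max_zp_z,\ \frac1b\sum_zp_z\Big\},\qquad\tilde\sigma_x=\sum_y\tau\big((P_z(x,y))_{z\le l}\big).$$

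**Lemma 2** *Every compatible table satisfies, for $x\ne x'$,*
$$\sum_{y,y'}\max_z\,[P_z(x,y)+P_z(x',y')]\le2m-1,\tag{3}$$
*and, if $l\ge n$,*
$$\sum_x\tilde\sigma_x\le n.\tag{4}$$

*Proof:* Each $h$ meets exactly $2m-1$ of the pairs of cells in (3), so Lemma 1 gives (3). By convexity it is enough to check (4) for deterministic $g$ and $h$. If the nonempty sets $g^{-1}(x)$ have sizes $k_1,\dots,k_j$, the left side is at most
$$j+\sum_i(k_i-b)_+\le j+\Big(\sum_i(k_i-1)-(b-1)\Big)_+=n.\quad\blacksquare$$

For binary $X$ and $Y$, Eq.(3) is one of the inequalities of [8]. The next lemma perturbs independent potential outcomes so that certain pairs of cells never occur together.

**Lemma 3** *Let $r(x,\cdot)$ be a probability vector for each $x$, and let $\mu_0$ be their product. Suppose that some pairs of cells with different treatments are declared to conflict, and that the cells in conflict with any given cell have total $r$-mass at most $\delta\le1/(2n^2)$. Then there is a distribution $\mu$ on conflict-free functions $h$ that has marginals $r$ and satisfies $\mu\le(1-n^2\delta)^{-n-1}\mu_0$.*

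*Proof:* Consider families $w$ of probability vectors with $w\le2r$. Let $s_w(x,y)$ be the probability of no conflict when $h(x)=y$ and the other values are drawn independently from $w$. A union bound over pairs of treatments gives $s_w\ge1-n^2\delta$.

Map $w$ to $r/s_w$, normalized within each treatment. The image is at most $r/(1-n^2\delta)\le2r$, so Brouwer's theorem gives a fixed point $w$. Let $\mu$ be the product of $w$ conditioned on no conflict. Its marginals are proportional to $ws_w$, hence equal to $r$. The bound follows from the bounds on $w$ and $s_w$. ■

Call a finite measure $\nu$ on $\{0,\dots,l\}$ *mixable* if it is a nonnegative combination of measures $\delta_{k_1}+\cdots+\delta_{k_n}$ with $k_1+\cdots+k_n=l$. We refer to such a measure as the *tuple* $(k_1,\dots,k_n)$. The mean of a measure is taken after normalization.

We need a theorem of Wang and Wang [13]: *if a distribution has a nonincreasing density on $[a,b]$ and mean at least $a+(b-a)/n$, then there are $n$ random variables with this distribution whose sum is constant.* An extra atom at $a$ is allowed, since it can be spread over $[a,a+\varepsilon]$ before passing to a weak limit.

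**Lemma 4** *Let $\nu$ be a measure on $\{1,\dots,b\}$ with mean $l/n$. Suppose that $f_2\ge\cdots\ge f_b\ge0$ and*
$$\nu(1)\ge f_2,\qquad\nu(k)=f_k+f_{k+1}\ \ (1<k<b),\qquad\nu(b)=f_b.$$
*Then $\nu$ is mixable.*

*Proof:* Put density $2f_k$ on $[k-1,k]$ and an atom $\nu(1)-f_2$ at 1. Unbiased rounding to a neighboring integer turns this measure into $\nu$, so its mean is $l/n=1+(b-1)/n$. The theorem just quoted gives variables $s_1,\dots,s_n$ with sum $l$. For an independent uniform $\xi$ on $[0,1)$, the integers
$$\lfloor s_1+\cdots+s_i+\xi\rfloor-\lfloor s_1+\cdots+s_{i-1}+\xi\rfloor$$
are unbiased roundings of the $s_i$, and they also sum to $l$. ■

## 4 Asymptotic Analysis

**Theorem 5 (Completeness)** *$\Pr(L_B=L_P)\to1$ as $mn\to\infty$.*

Any sequence with $mn\to\infty$ has a subsequence along which either $n\to\infty$, or $n$ is fixed and $m\to\infty$. Sections 5 and 6 prove the theorem in these two cases. First we locate the transition.

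**Theorem 6 (Threshold)** *The following hold for both $L=L_P$ and $L=L_B$.*

*(a) If $n\to\infty$ and $m$ is arbitrary, then $\lambda/n^3\le L\le n\lambda$ whp.*

*(b) If $n$ is fixed and $m\to\infty$, then whp $L=\ell_n:=\max\{l:H_l<n\}$.*

*(c) If $n\to\infty$ and $m/\log n\to\infty$, then $L/\lambda\to e^{-\gamma}$ in probability, where $\gamma$ is Euler's constant.*

*(d) If $m$ is fixed and $n\to\infty$, then $(L/\lambda)^m\,n(\log n)^{m-1}/(m-1)!$ converges in distribution to a standard exponential.*

For $n=2,3,4,5,6$ the numbers $\ell_n$ are $3,10,30,82,226$.

*Proof:* We treat $L_P$ here. The statements for $L_B$ then follow from Theorem 5, whose proof uses only those for $L_P$.

Let $W_c=l(1-M(c))^{N-1}$, which is $l$ times the minimum of $l$ uniform variables. The inequality $\sigma_x\le1$ is the same as
$$\Big(\frac1m\sum_yW_{x,y}^{1/(N-1)}\Big)^{N-1}\ge\frac l\lambda.\tag{5}$$

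(a) The left side of (5) lies between the power means of orders $-1/2$ and $1$. We have $\mathbb EW_c\le1$, and $\mathbb EW_c^{-1/2}\le2$ because $\Pr(W_c\le t)\le t$. Markov's inequality gives
$$1-2n\sqrt{l/\lambda}\le v_P(l)\le\lambda/l,$$
which implies (a).

(b) The maximum of $l$ exponentials has mean $H_l$, so $\sigma_x\to H_l/n$ by the law of large numbers. Moreover, $H_l$ is never an integer for $l\ge2$.

(c) Let $l/\lambda\to\beta>0$. Then $\mathbb EW_c^s\to\Gamma(1+s)$ for $|s|<1/2$, and $\Gamma(1+s)^{1/s}\to e^{-\gamma}$ as $s\to0$.

If $\beta<e^{-\gamma}$, bound the left side of (5) below by the geometric mean. By negative association, (5) fails with probability at most $(\beta^s\Gamma(1-s)+o(1))^m$. For small $s>0$ this is $o(1/n)$.

If $\beta>e^{-\gamma}$, bound it above by the power mean of a small order $s>0$ with $\Gamma(1+s)<\beta^s$. The average of the $W_{x,y}^s$ has variance $O(1/m)$, so (5) fails whp.

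(d) Take $l\ge\lambda/n^3$, and mark the arm $z$ at $c$ if $l(1-P_z(c))^{N-1}\le n$. An arm is marked with probability at most $Nn/l\to0$, so the marked arms are within $o(1)$ of a Poisson sample in total variation. The expected number of arms marked at two cells is at most $N^2n^2/l\to0$. Without those, the marks at different cells are independent Poisson processes. Hence $(W_c)$ is within $o(1)$ of a vector of independent standard exponentials.

Whp all $W_c$ lie in $[n^{-2},n]$, and then the left side of (5) is $1+o(1)$ times the geometric mean. A product of $m$ standard exponentials is below $t$ with probability asymptotic to $t(\log 1/t)^{m-1}/(m-1)!$ as $t\to0$. Thus $v_P(l)\to e^{-s}$ when $(l/\lambda)^mn(\log n)^{m-1}/(m-1)!\to s$. ■

**Corollary 7** *$\operatorname{vol}(\mathsf P\setminus\mathsf B)/\operatorname{vol}\mathsf F\to0$ as $lmn\to\infty$.*

*Proof:* The ratio is at most $\Pr(L_B\ne L_P)$, and also at most $\lambda/l$. Use the first bound when $mn\to\infty$ and the second when $mn$ is bounded. ■

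The tables that arise from a confounder in an arbitrary operational probabilistic theory, quantum theory included, are exactly those in $\mathsf P$ [10]. So Corollary 7 also says that tables which call for a nonclassical confounder have vanishing volume.

## 5 The Case of Many Treatments

In this section $n\to\infty$, and all estimates are uniform in $m$. Let $l_0=\lceil\lambda/n^3\rceil$ and $l_1=\lfloor n\lambda\rfloor$, and consider only the first $l_1$ arms. We show that whp, for all $l\in[l_0,l_1]$ at once, the first $l$ arms are compatible if they satisfy (1). Together with Theorem 6(a) for $L_P$, this gives $L_B=L_P$.

### 5.1 Typical Arms and Cells

A cell $c$ is *heavy* for the arm $z$ if $P_z(c)>1-q^{0.9}$, an event of probability $\lambda^{-0.9}$. A cell is *good* if

*(i)* $P_z(c)\ge1-q^{0.95}$ for some $z\le l_0$,

*(ii)* $P_z(c)\le n/m$ for all $z$, and

*(iii)* it is heavy for at most $\lambda^{0.12}$ arms.

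Otherwise it is *bad*. Let $k_0=\max\{2,\lceil N\lambda^{-0.15}\rceil\}$.

**Lemma 8** *The following hold whp.*

*(a) $1-P_z(A)\ge q^{0.9|A|}$ for all $z$ and all $A$ with $k_0\le|A|\le N/10$. In particular, each arm has fewer than $k_0$ heavy cells.*

*(b) $P_z(V)\ge(|V|/N)^2/100$ for all $z$ and all sets $V$ of at least $n$ cells.*

*(c) At most $N\lambda^{-100}$ cells are bad, and the sum of their entries over all arms is at most $\lambda^{-90}$.*

*Proof:* By (2) with $j=N-k$, a given arm violates (a) for a set of size $k$ with probability at most
$$\big[(eN/k)^2q^{0.9(N-k)}\big]^k\le\big(e^2\lambda^{-0.51}\big)^k.$$
The sum over $k\ge2$ is $o(1/l_1)$. If $A$ consisted of $k_0$ heavy cells, we would have $1-P_z(A)<1-k_0(1-q^{0.9})\le q^{0.9k_0}$.

By (2) again, (b) fails with probability at most $n4^n\sum_{j\ge n}(e^2/100)^j\to0$.

Conditions (i), (ii) and (iii) fail with probabilities at most
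$$\exp(-\lambda^{0.05}/n^3),\qquad l_1e^{-n(n-1)},\qquad(en\lambda^{-0.02})^{\lambda^{0.12}}.$$
So a cell is bad with probability at most $\lambda^{-200}$ for large $n$. Since $\mathbb EP_z(c)^2\le2/N^2$, the expected sum of the bad entries is at most $2l_1\lambda^{-100}$ by Cauchy–Schwarz. Markov's inequality gives (c). ■

### 5.2 Removing the Bad Cells

At step $L_P$, inequality (1) may hold with almost no room to spare. The bad cells must therefore be removed without any loss in it.

**Lemma 9** *Whp the following holds for every $l\in[l_0,l_1]$. If the table $P$ of the first $l$ arms satisfies (1), then $P=\omega Q+(1-\omega)P'$, where $0\le\omega<1$, $Q$ is compatible, and $P'$ satisfies (1). The table $P'$ vanishes on bad cells, and $P'_z(c)=(1+o(1))P_z(c)$ uniformly on good cells.*

*Proof:* If $m\le\lambda^{40}$ there are no bad cells, and we take $\omega=0$. Let $m>\lambda^{40}$. By Chebyshev's inequality, whp $|T_z/N-1|\le\lambda^{-10}$ for all $z$.

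*Step 1: whp $\sigma_x\le1$ implies $\tilde\sigma_x\le1$, for all $x$ and $l$.* A cell contributes to $\tilde\sigma_x-\sigma_x$ only if it is *flat*, by which we mean
$$\sum_{z\le l}E_z(c)>(l-n)\max_{z\le l}E_z(c).$$
The part of the unit simplex where all $l$ coordinates are below $1/(l-n)$ lies in an inverted simplex of scale $n/(l-n)$. So a cell is flat with probability at most $(n/(l-n))^{l-1}\le100^{-l}$.

For those $l$ with $m\le50^l$, there is no flat cell except with probability $n2^{-l}$.

For those $l$ with $m>50^l$, consider the following quantities, for $z\le l$ and all $x$:
$$\frac{T_z}N-1,\qquad\frac1m\sum_y\max_{z\le l}E_z(x,y)-H_l,\qquad\frac1m\sum_{y:\,(x,y)\text{ flat}}\ \sum_{z\le l}E_z(x,y).$$
Each has expected absolute value $O(7^{-l})$, the first two by their variances and the third by Cauchy–Schwarz. All are below $6^{-l}$ in absolute value, except with probability $O(nl(6/7)^l)$. Then $\sigma_x$ and $\tilde\sigma_x$ both equal $H_l/n+O(l6^{-l})$.

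Now $H_l$ is not an integer, and its denominator divides $\operatorname{lcm}(1,\dots,l)$, which is less than $4^l$ [6]. Hence
$$|H_l-n|\ge4^{-l},\tag{6}$$
and $\sigma_x$ and $\tilde\sigma_x$ lie on the same side of 1. In both cases the failure probabilities sum to $o(1)$ over $l\ge l_0$.

*Step 2: reserve cells.* Say that $z$ *owns* $c$ if all $E_{z'}(c)$ lie in $[\lambda^{-5},\lambda]$ and $E_z(c)$ exceeds the others by at least $\lambda^{-5}$. This has probability $(1-o(1))/l_1$, independently over cells. By Chebyshev's inequality and Lemma 8(c), whp each arm owns at least $m\lambda^{-2}$ good cells in each treatment. In such a cell, every entry of $P$ and the lead of the owner are at least $\lambda^{-5}/(2N)$.

*Step 3: subtraction.* Let $p\in\mathbb R^l_+$ be the vector of entries of a bad cell $(x,y)$. The vector $p/\tau(p)$ lies in the polytope $\{u\in[0,1]^l:\sum u_z\le b\}$, whose vertices are integral. Thus
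$$p=\sum_{|S|\le b}w_S\mathbf 1_S,\qquad w_S\ge0,\qquad\sum_Sw_S=\tau(p).$$
For each $S$, split its complement into nonempty sets $S_{x'}$, one for each $x'\ne x$. Let $g$ map $S$ to $x$ and $S_{x'}$ to $x'$. Put $h(x)=y$. For $x'\ne x$, fix an arm in $S_{x'}$ and choose $(x',h(x'))$ uniformly among the good cells of $x'$ that it owns. Subtract $w_S$ times the table generated by $(g,h)$.

Doing this for all bad cells subtracts $\omega Q$, where $Q$ is compatible and $\omega=\sum\tau(p)\le\lambda^{-90}$. The bad cells are emptied. An entry of an owned cell decreases by at most $\lambda^{-88}/m$, which is negligible compared with the entry and with the lead of the owner.

In particular the owner remains the maximizer. So each subtraction made for a bad cell of $x$ lowers $\sigma_{x'}$ by exactly $w_S$, for every $x'\ne x$. Emptying the bad cell lowers $\sigma_x$ by $\max_zp_z$. The new value of $\sigma_x$ is therefore at most $\tilde\sigma_x-\omega\le1-\omega$. Divide by $1-\omega$. ■

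### 5.3 Building the Model

**Lemma 10** *For large $n$, if the conclusions of Lemmas 8 and 9 hold, then $P'$ is compatible.*

*Proof:* Start from the cell maxima of $P'$. In each treatment, spread the missing mass evenly over the good cells to obtain a probability vector $r(x,\cdot)$. By (i) and (ii), every good cell satisfies
$$1-q^{0.94}\le r(c)\le2n/m.$$
Also $P'_z(c)\le0.98\,r(c)$ if $c$ is not heavy for $z$, because $(1-q^{0.9})/(1-q^{0.95})\le0.975$ for $1/2\le q<1$.

Declare two good cells with different treatments to conflict if they are heavy for a common arm. By (iii) and Lemma 8(a), a cell conflicts with at most $\lambda^{0.12}(k_0-2)\le N\lambda^{-0.03}$ cells. Lemma 3 applies with $\delta=2n^2\lambda^{-0.03}$ and gives $\mu\le(1+o(1))\mu_0$.

We verify Lemma 1 for an arm $z$ and a set $A$, which we may take to consist of good cells. The case $|A|\le1$ is immediate, so let $|A|\ge2$.

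*Case 1: $r(A)\le0.01$.* Let $A'\subseteq A$ consist of the cells not heavy for $z$. Two heavy cells never lie on the graph of $h$ together. Bonferroni's inequality gives
$$\mu(h\text{ meets }A)\ge r(A)-2r(A')r(A)\ge r(A)-0.02\,r(A')\ge P'_z(A).$$

*Case 2: $r(A)>0.01$ and $|A|\le N/10$.* Here $|A|\ge N/(200n^2)$, so $|A|\ge k_0$. Put $\pi=\prod_{c\in A}(1-r(c))$. Then $h$ misses $A$ with probability at most $(1+o(1))\pi$, and $\pi\le\min\{e^{-0.01},q^{0.94|A|}\}$. By Lemma 8(b), $1-P_z(A)$ is bounded away from zero. So Lemma 8(a) gives
$$1-P'_z(A)\ge(1-o(1))\,q^{0.9|A|}\ge(1-o(1))\,\pi^{0.9/0.94}.$$
Since $\pi\le e^{-0.01}$, this is at least the probability of missing $A$.

*Case 3: $|A|>N/10$.* Let $V$ be the set of good cells outside $A$, and $v=|V|/N$. If $|V|<n$, then $h$ cannot miss $A$. Otherwise $1-P'_z(A)=P'_z(V)\ge v^2/200$ by Lemma 8(b).

If $v\ge n^{-2}$, we use that $h$ misses $A$ with probability at most $2q^{0.094N}\le2e^{-0.09n}$. If $v<n^{-2}$, the arithmetic-geometric mean inequality bounds this probability by $2(r(V)/n)^n\le2(2nv)^n$. Each bound is below $v^2/200$ in its range. ■

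By convexity $P$ is compatible too. This proves Theorem 5 when $n\to\infty$.

## 6 The Case of Many Outcomes

Now fix $n$, put $l=\ell_n$, and let $m\to\infty$. By Theorem 6(b) for $L_P$, it remains to show that $v_B(l)\to1$.

Let $e$ be a vector of $l$ independent standard exponentials. A *decomposition* is a measurable rule that writes $e=\sum_{S\ne\emptyset}w_S(e)\mathbf 1_S$ with nonnegative weights. Its *profile* is the measure $\nu(k)=\mathbb E\sum_{|S|=k}w_S(e)$. The sets $S$ will play the role of $g^{-1}(x)$, so their sizes must fit together into partitions of $l$.

**Lemma 11** *Suppose that some decomposition has a profile $\nu$ such that $\nu+t\delta_1+\rho\delta_0$ is mixable, with $t>0$ and $\rho\ge0$. Then $v_B(l)\to1$.*

*Proof:* By averaging over permutations of the coordinates, assume that $\mathbb Ew_S$ depends only on $|S|$. Let $\theta=l/(l+t)<1$. Since $\sum_kk\nu(k)=l$, the measure $\theta(\nu+t\delta_1+\rho\delta_0)$ is a convex combination of tuples. Draw a tuple accordingly, order it at random, and choose $g$ uniformly with these sizes for the sets $g^{-1}(x)$. Then
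$$\Pr(g(z)=x)=1/n,\qquad\Pr(g^{-1}(x)=S)=\theta\,\mathbb Ew_S/n\quad(|S|\ge2).$$
In the random table, $P(x|z)\to1/n$. By mixing in a suitable product distribution with weight $o(1)$, we can arrange that $\Pr(g(z)=x)=P(x|z)$ exactly.

Choose $\theta<\theta'<1$, and $\eta>0$ so small that $w'_S(e)=\theta w_S(e)+\eta\min_ze_z$ satisfies $\sum_Sw'_S(e)\mathbf 1_S\le\theta'e$. Write $e(x,y)=(E_z(x,y))_z$. By the law of large numbers, whp
$$\frac1N\sum_yw'_S(e(x,y))\ge\Pr(g^{-1}(x)=S)\quad(|S|\ge2),\qquad\frac{\theta'E_z(x,y)}N\le P_z(x,y).$$

When $g^{-1}(x)=S$ has at least two elements, draw $h(x)=y$ with probability proportional to $w'_S(e(x,y))$. By the last display, these events contribute at most $P_z(x,y)$ to each entry.

The part of $P_z(x,\cdot)$ left unfilled has total mass $\Pr(g^{-1}(x)=\{z\})$, because the marginals of $g$ are exact. When $g^{-1}(x)=\{z\}$, draw $h(x)$ in proportion to this part. The resulting model generates the table. ■

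**Lemma 12** *For every $n\ge2$ and $l=\ell_n$, such a decomposition exists.*

*Proof:* Sort the coordinates as $e_{(1)}\ge\cdots\ge e_{(l)}\ge e_{(l+1)}=0$. Give weight $\Delta_k=e_{(k)}-e_{(k+1)}$ to the set of the $k$ largest coordinates. By Rényi's representation, the $\Delta_k$ are independent exponentials with means $1/k$. This decomposition has profile $1/k$ and total mass $H_l<n$.

A set of size $k>b$ can only appear in a tuple with at least $k-b$ zeros, and few zeros are available. We therefore shrink these sets. Moving an element from a larger set to a smaller set that lacks it, at equal weights, leaves $e$ unchanged. Repeatedly move an element from a set of size above $b$ to a currently smallest set, provided the latter has size below $b$.

The amount to be moved, and the amount needed to raise all sets to size at least $k$, are
$$D=\sum_{k>b}(k-b)\Delta_k,\qquad C_k=\sum_{i<k}(k-i)\Delta_i.$$
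Let $d=\mathbb ED$ and $R_k=\mathbb E(D-C_k)_+$ for $k\le b$. The expected weight that passes from size $k$ to $k+1$ is $\varphi_k=R_k-R_{k+1}$ for $1\le k<b$. Put $\varphi_k=0$ for other $k$. The new profile $\nu$ has mass $H_l$ and satisfies
$$\nu(k)=\frac1k+\varphi_{k-1}-\varphi_k\ \ (k<b),\qquad\nu(b)\ge\frac1b+\varphi_{b-1},$$
$$\rho:=\sum_k(k-b)_+\nu(k)=R_b.$$

The $k-1$ summands of $C_k$ are independent exponentials whose means $(k-i)/i$ have product 1. Their joint density is thus at most 1, and they are independent of $D$. Integration and Minkowski's inequality give
$$R_k\le\mathbb ED^k/k!\le d^k.\tag{7}$$
Also $\varphi_1=1-\mathbb E\exp(-D)\ge d-d^2$.

Set $t=l(n-H_l-\rho)/(l-n)$. This is the value for which $\nu+t\delta_1+\rho\delta_0$ has mean $l/n$. Subtracting tuples preserves that mean.

*The case $n\ge4$.* We first check that $t>0$. For $n=4$ we have $l=30$, $b=27$, $d=1/28+2/29+3/30<0.205$ and $H_{30}<3.995$, so $\rho\le d^{27}<n-H_l$.

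For $n=5$ we have $l=82$ and $b=78$. Both $l$ and $b$ at least double when $n$ increases by one, because $H_{2l}<H_l+1$. Hence for $n\ge5$,
$$n(n-1)/b\le20/78,\qquad d\le10/78,\qquad b\ge0.95\,l.$$
So $\rho\le d^b<4^{-l}\le n-H_l$, by (6).

Next let $\alpha_k=\int_0^1s^{k-1}(1+s)^{-1}ds$, and define
$$f_k=\alpha_k+\varphi_{k-1}-2\varphi_k+2\varphi_{k+1}-2\varphi_{k+2}+\cdots\qquad(2\le k\le b).$$
Since $\alpha_k+\alpha_{k+1}=1/k$, we have $f_k+f_{k+1}=\nu(k)$ for $1<k<b$. Also $1/(2b)+\varphi_{b-1}\le f_b\le\nu(b)$. By (7),
$$f_k-f_{k+1}\ge\frac1{2k(k+1)}+\varphi_{k-1}-4d^k\ge0.$$
The last step uses $d<0.205$ and, for $k=2$, the bound on $\varphi_1$.

For $k\ge b$, consider the tuple made of $k$, of $l-k$ ones, and of $k-b$ zeros. Subtract such tuples from $\nu+t\delta_1+\rho\delta_0$ until no mass remains above $b$ and exactly $f_b$ remains at $b$. This uses all the zeros. It uses ones of mass at most
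$$u=(n-1)\Big(\sum_{k=b}^l\frac1k-\frac1{2b}\Big).$$
Lemma 4 applies to the remainder if $1-\varphi_1-u\ge f_2$. As $\alpha_2=1-\log2$ and $\sum\varphi_k\le d$, it suffices that
$$u+2(d-2\varphi_2)\le\log2=0.693\ldots$$
For $n\ge5$ the left side is at most $40/78$. For $n=4$ we compute $u<0.367$, $R_2=d-1+280/341>0.0257$ and $R_3\le\mathbb ED^3/6<0.0036$. So $\varphi_2>0.022$, and the left side is below $0.689$.

*The case $n=3$.* Here $l=10$ and $b=8$. We stop the process after its first stage, in which singletons become pairs. Then $\varphi_1=1/4$, and
$$\nu(1)=\nu(2)=3/4,\qquad\nu(k)=1/k\ \ (3\le k\le7),\qquad\rho=d-1/4=11/180.$$
This gives $t=0.0141\ldots$

The tuples $(10,0,0)$, $(9,1,0)$ and $(8,1,1)$ remove the sizes above 7, all the zeros, and ones of mass $11/18$. Remove size 7 with $(7,2,1)$. Ones of mass $0.0102\ldots$ remain, and we remove them with $(6,3,1)$. Remove the rest of size 6 with $(6,2,2)$, and size 5 with $(5,3,2)$. This uses twos of mass at most $1/7+1/3+1/5<3/4$, and threes of mass less than $1/3$. The remainder lives on $\{2,3,4\}$ and has mean $10/3$, so it is a combination of $(4,4,2)$ and $(4,3,3)$.

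*The case $n=2$.* Here $l=3$ and $\varphi_1=1/4$. So $(\nu(1),\nu(2),\nu(3))=(3/4,1,1/12)$, $\rho=1/12$ and $t=1/4$. Use $(2,1)$ with weight 1 and $(3,0)$ with weight $1/12$. ■

This completes the proof of Theorem 5.

## 7 Stronger Tests

Past the transition both volumes are small. We can still ask what fraction $v_B/v_P$ of the tables that pass Pearl's test are compatible. For a fixed number of outcomes, the test remains almost complete until $l$ nearly reaches $\lambda^2$.

**Theorem 13 (Second Transition)** *Fix $m$ and let $n\to\infty$.*

*(a) If $l\le\lambda^2/n^{13}$, then $v_B/v_P\to1$.*

*(b) If $l/\lambda^2\to\infty$, then $v_B/v_P\to0$.*

*(c) If $l/(\lambda\log n)\to\infty$, then $\log v_B\sim\log v_P\sim-lmn/\lambda$.*

*Proof:* For $l\le l_0$, Theorem 6(a) gives $v_B\to1$, so assume $l>l_0$. Let $q_+=q\,n^{4/(N-1)}$, and let $G$ be the event that $M(c)\ge1-q_+$ for all $c$.

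Inequality (1) holds if all entries are at most $1/m$, so $v_P(l)\ge(1-N/\lambda)^l$. The event $G$ fails with probability at most $N\exp(-ln^4/\lambda)$. Dividing the two bounds shows that $G$ holds whp *conditionally on (1)*. The same is true with $l-1$ arms. On $G$, a new arm raises some maximum with probability at most $Nn^4/\lambda$. Hence
$$v_P(l)\ge v_P(l-1)/2.\tag{8}$$

(a) Call an arm *exceptional* if $1-P_z(A)<q_+^{|A|}$ for some $A$ with $2\le|A|\le N-n$. By (2), this has probability at most
$$\sum_{k=2}^{N-n}\big(N^2q_+^{N-k}\big)^k=O(n^{12}\lambda^{-2}).$$
Indeed, the term $k=2$ has this order, the terms with $3\le k\le N/4$ sum to at most $\lambda^{-9/4+o(1)}$, and the others are $e^{-\Omega(n^2)}$.

The probability that (1) holds and a given arm is exceptional is at most $v_P(l-1)$ times this bound. By (8), conditionally on (1), whp no arm is exceptional.

Now choose probability vectors $r(x,\cdot)\ge M(x,\cdot)$ and let $\mu$ be their product. On $G$, the function $h$ misses $A$ with probability at most $q_+^{|A|}$. It cannot miss $A$ if $|A|>N-n$. Single cells are covered by $r\ge M$. So Lemma 1 applies.

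(b) Condition on $M$ and on the at most $N$ arms that attain it, where (1) and $G$ hold. The other arms are independent and uniform on $\{P_z\le M\}$.

Fix $x\ne x'$ and a pair $y,y'$. Let $a=(1-q^2)/2=1/m-1/(2m^2)$. Two entries of a uniform arm have joint density $(N-1)(N-2)(1-s-s')^{N-3}$. So $P_z(x,y)$ and $P_z(x',y')$ both lie in $(a,a+1/N)$ with probability $\Omega(\lambda^{-2})$. Given this, all other entries are below $1/(2m)$ whp. Then $P_z\le M$, because $M\ge1/m-o(1)$.

Since $l/\lambda^2\to\infty$, whp each of the $m^2$ pairs has such an arm. The left side of (3) then exceeds $2am^2=2m-1$.

(c) If all entries are at most $1/m$ and no arm is exceptional, Lemma 1 holds with uniform $\mu$. Thus $v_B\ge(1-(1+o(1))N/\lambda)^l$.

Conversely, if (1) holds, round $M$ up to a vector $r$ of multiples of $N^{-2}$. There are at most $(N^2+1)^N$ such vectors, and the average entry of each is at most $1/m+N^{-2}$. Negative association and Jensen's inequality give
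$$\Pr(P_z\le r)\le\exp\Big(-\sum_c(1-r(c))^{N-1}\Big)\le\exp\big(-(1-o(1))N/\lambda\big).$$
Therefore $\log v_P\le3N\log N-(1-o(1))lN/\lambda$. ■

For a fixed number of treatments there is no intermediate phase.

**Theorem 14** *Fix $n$ and $l$, and let $m\to\infty$. Then $v_B/v_P\to1$ if $H_l<n$, and $v_B/v_P\to0$ exponentially fast if $H_l>n$.*

*Proof:* The first claim follows from Theorem 6(b). Let $H_l>n$, and write $|e|=\sum_ze_z$. For $0\le s<1$, consider the density on $\mathbb R^l_+$ proportional to
$$\exp\big(-(1-s)|e|-s(l\max e-|e|)\big).$$
The ratio $\mathbb E\max e/\mathbb Ee_1$ is continuous in $s$ and equals $H_l$ at $s=0$. It tends to 1 as $s\to1$, because in polar coordinates the integrals diverge only in the diagonal direction. Choose $s$ so that the ratio is $n$, and rescale. We obtain a positive density $f\propto\exp(-\alpha|e|-\beta\max e)$ with $\beta>0$, $\mathbb E_fe_z=1$ and $\mathbb E_f\max e=n$.

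Compare the true distribution of the $N$ vectors $e(c)$ with the one in which they are drawn independently from $f$. For a constant $K>0$, the likelihood ratio is
$$K^N\exp\Big((\alpha-1)\sum_z(T_z-N)+\beta\sum_c(\max e(c)-n)\Big).$$

Consider the event that all $T_z$ lie in $[N,N+\sqrt N]$ and all sums $\sum_y\max e(x,y)$ lie in $[N-\sqrt N,N]$. It implies (1). Its probability under $f$ is bounded away from zero by the central limit theorem, since the coordinates of $e$ and their maximum have a nonsingular covariance. Hence $v_P\ge K^Ne^{-O(\sqrt N)}$.

The totals $T_z$ are independent of the table. So $v_B$ is at most a constant times the probability that the table is compatible and all $T_z$ lie in $[N-\sqrt N,N]$. On this event, (4) gives
$$\sum_c\max e(c)\le\sum_c\tau(e(c))\le nN,$$
and the likelihood ratio is at most $K^Ne^{O(\sqrt N)}$. But $b<l$ implies $\mathbb E_f\tau(e)>\mathbb E_f\max e=n$. By Chernoff's bound, the event has probability $e^{-\Omega(N)}$ under $f$. ■

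## 8 Summary

For a uniformly random table with many treatments or many outcomes, the instrumental model survives exactly as long as Pearl's inequality does. The model rules out almost nothing until the instrument has about $(1-1/m)^{-mn}$ values, a number between $e^n$ and $4^n$. Among the tables that pass Pearl's test, stronger tests become necessary near the square of this number when $m$ is fixed, and immediately after the transition when $n$ is fixed.

These are asymptotic statements about volume. A particular table, especially a nearly deterministic one, may still require the inequalities of [2, 8, 12]. We have located the second transition only up to a polynomial factor in $n$, and its position when $m$ and $n$ grow together remains open.
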